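# Static Error Limits of Noisy Average-Consensus on Planar Networks With Fixed and Time-Varying Topologies

Claude

*Autonomous unpublished manuscript*

***Abstract*—Agents that run a stochastic approximation type protocol over noisy links agree on a random value, whose variance is called the static error. This paper asks how small that error can be when the expected states must approach the initial average by a deadline $T$, and whether switching the topology can outperform every fixed topology. The link noises are independent with variance $\sigma^2$. The nonnegative balanced weights and the common gain are free, and $T$ is sufficiently large in terms of the network. (A) On a planar network, or one that excludes a given minor, every fixed topology has static error at least a constant times $\sigma^2\rho/T$, where $\rho$ is the least diagonal entry of the pseudoinverse of the network Laplacian. (B) On the square grid with $N$ nodes, the least static error has exact order $\sigma^2N/T$ for undirected topologies, $\sigma^2\ln N/T$ for fixed balanced digraphs, and $\sigma^2/T$ for time-varying balanced digraphs. Thus switching improves on the best fixed topology by an unbounded factor.**

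***Index Terms*—Average-consensus, communication noise, effective resistance, planar networks, time-varying topologies.**

## I. Introduction

In average-consensus, each agent uses messages from its neighbors to approach the average of all initial states. With exact messages, weighted averaging over a strongly connected balanced digraph is enough [1]. With noisy messages, a decreasing gain keeps the states from drifting [2], [3].

Li and Zhang [4] proved that, for a fixed topology, balance, a spanning tree and the classical step rule are necessary and sufficient for asymptotically unbiased mean square average-consensus. They extended sufficiency to jointly connected flows of balanced digraphs. For fixed topologies they also computed the variance of the limit, and observed that it is $O(1/N)$ on sparse networks with independent noises, bounded weights and a given gain [4, Remark 7].

This variance can be made arbitrarily small by scaling down the gain, at the price of slower convergence. Kar and Moura [3] studied that tradeoff for undirected networks. Topologies should therefore be compared at equal speed. Time variation appears in [4] as a disturbance that the protocol tolerates, and we ask the opposite question: *at equal speed, can a time-varying topology be more accurate than every fixed topology on the same links?*

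Two lines of work are related. The first studies fluctuations of the states around their current average, for symmetric, reversible or translation-invariant weights [5]–[8]. Effective resistances govern those fluctuations, and they grow logarithmically in dimension two. The static error is a different quantity, namely the drift of the average itself.

The second line optimizes mixing speed under bounds on transition rates [9], [10]. Nonreversibility can help [11], as can extra states at each node [12], [13], although nonreversibility alone does not improve the order on a cycle [14]. Link noise leads instead to a quadratic cost on the weights, which allows a few weights to be very large. To our knowledge, the best lower bounds available for this cost with arbitrary balanced weights are cut and congestion bounds, the closest being that of Biswal, Lee and Rao [15]. On the grid they give only the order $\sigma^2/T$, and they do not distinguish fixed from time-varying topologies.

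For independent noises of equal variance and sufficiently large deadlines, we prove the following.

i) On a network that excludes a given minor, the static error of every fixed balanced digraph is bounded below by a resistance. Up to a constant, it is at least the error of linear aggregation at the best placed fusion center.

ii) This bound is attained in order on square grids, stars and ladders.

iii) On the square grid, the best time-varying balanced topology improves on the best fixed one by a factor of exact order $\ln N$. It improves on the best undirected one, fixed or not, by a factor of exact order $N$.

iv) The excluded minor hypothesis cannot be dropped, even for a grid with two layers.

Section II formulates the problem. Sections III and IV treat fixed and time-varying topologies. Section V gives examples, and Section VI concludes. Two proofs are placed in the appendices.

We write $\mathbf 1$ for the vector of ones, $\mathbf 1_S$ for the indicator of a set $S$, and $J=\mathbf 1\mathbf 1^\top/N$. For matrices, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_\infty$ is the maximum absolute row sum. The letters $c,C$ denote positive absolute constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

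## II. Problem Formulation

### A. Preliminaries in Graph Theory

The available links form a connected simple undirected graph $H$ with $N\ge2$ nodes, called the *network*. It has a $K_h$ minor if the complete graph $K_h$ can be obtained from a subgraph by contracting edges. Planar graphs have no $K_5$ minor. The square grid on $\{0,\dots,n-1\}^2$ is denoted by $H_n$, and we always take $n\ge3$.

A *topology* on $H$ is a nonnegative matrix $A=[a_{ij}]$ such that $a_{ij}=0$ unless $\{i,j\}$ is an edge of $H$. All topologies in this paper are balanced:
$$d_i:=\sum_ja_{ij}=\sum_ja_{ji}.$$
The Laplacian of $A$ is $L=\operatorname{diag}(d_i)-A$, so $e^{-sL}$ is doubly stochastic. A topology is undirected if $A=A^\top$.

Let $L_H$ be the Laplacian of $H$ with unit weights, and let $L_H^+$ be its pseudoinverse. Define
$$\rho_i=(L_H^+)_{ii}=\max_{f\text{ nonconstant}}\frac{(f_i-\mathbf 1^\top f/N)^2}{f^\top L_Hf},\qquad \rho(H)=\min_i\rho_i.\tag{1}$$
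By Thomson's principle, $\rho_i$ is the least energy $\sum_e\vartheta_e^2$ of a flow $\vartheta$ that carries mass $1/N$ from every node to $i$.

### B. Consensus Protocol

We use the protocol of [4]:
$$x_i(t+1)=x_i(t)+a(t)\sum_ja_{ij}(t)\big(x_j(t)+w_{ji}(t)-x_i(t)\big).\tag{2}$$
The initial states, the gains $a(t)>0$ and the topologies $A(t)$ are deterministic. The following assumption is in force throughout.

**A1)** The noises $w_{ji}(t)$ are independent over $i,j,t$, with mean zero and variance $\sigma^2>0$.

A *design* is a choice of gains and topologies under which, for every initial state, all $x_i(t)$ converge in mean square to a common limit $x^*$.

**Theorem 2.1** ([4, Corollaries 4.1 and 4.2]): Suppose that $A(t)$ takes finitely many values and that, for some integer $r$, the union of the topologies over each interval $[kr,(k+1)r)$ has a spanning tree. Suppose that $a(t)$ is nonincreasing, $\sum a(t)=\infty$, $\sum a^2(t)<\infty$ and $\limsup a(t)/a(t+1)<\infty$. Then the states converge to a common limit, in mean square and almost surely. □

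Let $\bar x(t)$ be the average of the states. Summing (2) over $i$ and using balance gives, for every design,
$$E x^*=\bar x(0),\qquad \operatorname{Var}(x^*)=\frac{\sigma^2}{N^2}\sum_{t\ge0}a^2(t)\|A(t)\|_F^2.\tag{3}$$

**Definition 2.1:** A design *meets the deadline $T$* if, for all initial states,
$$\max_i|Ex_i(T)-\bar x(0)|\le\tfrac14\Big(\max_ix_i(0)-\min_ix_i(0)\Big).$$
Equivalently, $\|\Phi-J\|_\infty\le1/2$, where $\Phi=(I-a(T-1)L(T-1))\cdots(I-a(0)L(0))$. □

We compare three classes of designs:

- Class f: the topology is fixed.
- Class v: the topology may vary with time.
- Class u: the topology may vary with time, but is always undirected.

For $\star\in\{\mathrm f,\mathrm v,\mathrm u\}$, let $e_\star(H,T)$ be the infimum of $\operatorname{Var}(x^*)$ over designs of class $\star$ that meet the deadline $T$. Designs may depend on $H$ and $T$, and no upper bound is placed on weights or gains.

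### C. Reduction to Continuous Time

A *schedule* is a piecewise constant family of topologies $A(s)$, $0\le s\le1$. Its *transition matrix* is $\Psi=\Psi(1)$, where $\dot\Psi(s)=-L(s)\Psi(s)$ and $\Psi(0)=I$. Its *cost* is
$$N^{-2}\int_0^1\|A(s)\|_F^2\,ds.$$
A schedule is *feasible* if $\|\Psi-J\|_\infty\le1/2$. Let $\mathcal C_{\rm f}(H)$, $\mathcal C_{\rm v}(H)$ and $\mathcal C_{\rm u}(H)$ be the infima of the cost over feasible schedules that are constant, arbitrary and undirected, respectively.

**Lemma 2.1:** For each network $H$, each class $\star$, and all sufficiently large $T$,
$$\frac{\sigma^2\mathcal C_\star(H)}{4T}\le e_\star(H,T)\le\frac{11\sigma^2\mathcal C_\star(H)}{T}.$$

*Proof:* See Appendix A. □

Any $k$ schedules of cost at most $B$ can be run one after another at $k$ times their speed. The transition matrices then multiply, and the total cost is at most $k^2B$.

**Lemma 2.2:** If a schedule of class $\star$ and cost $B$ satisfies $\sum_j\min_i\Psi_{ij}\ge\gamma>0$, then $\mathcal C_\star(H)\le\lceil2/\gamma\rceil^2B$.

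*Proof:* By Doeblin's bound, $\|\Psi^k-J\|_\infty\le2(1-\gamma)^k$. Repeat the schedule $k=\lceil2/\gamma\rceil$ times. □

## III. Fixed Topology Case

The main result is the following lower bound. It needs no assumption on the degrees of $H$.

**Theorem 3.1:** If $H$ has no $K_h$ minor, where $h\ge3$, then
$$\mathcal C_{\rm f}(H)\ge2^{-25}h^{-8}\rho(H).$$
In particular, every planar network satisfies $e_{\rm f}(H,T)\ge c\,\sigma^2\rho(H)/T$ for all sufficiently large $T$.

The proof uses three lemmas. The cost is proportional to the expected overlap of the links used by two independent random walks. The excluded minor forces their routes to meet, and we show that a meeting accounts for an overlap of order at least $\rho(H)$.

Fix a topology $A$ with $\|e^{-L}-J\|_\infty\le1/2$, and write $B=\|A\|_F^2/N^2$. For $\theta\ge6$ set
$$Q=(I+\theta L)^{-1}=\frac1\theta\int_0^\infty e^{-s/\theta}e^{-sL}\,ds.$$
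The norm $\|e^{-sL}-J\|_\infty$ is at most $2$ for $s<1$, and at most $2^{-\lfloor s\rfloor}$ for $s\ge1$. Hence $Q$ is doubly stochastic with positive entries, and
$$\|Q-J\|_\infty\le3/\theta.\tag{4}$$

Let $Z$ be the continuous-time walk that jumps from $j$ to $i$ at rate $a_{ij}$. Start it at a uniformly random node, and kill it at an independent exponential time of mean $\theta$. It starts at $j$ and is killed at $i$ with probability $Q_{ij}/N$. Its *trace*, the set of nodes it visits, is connected in $H$.

Let $\theta\ell_i$ be the time that $Z$ spends at $i$. By the Markov property and the stationarity of the uniform law,
$$E[\ell_i\mid Z_0=j]=Q_{ij},\qquad E[\ell_i\ell_j]=\frac{Q_{ij}+Q_{ji}}N.\tag{5}$$
Let $Z'$ be an independent copy of $Z$, and let $p$ be the probability that the two traces intersect.

**Lemma 3.1:** There are numbers $\phi_i\ge0$ such that
$$\sum_i\phi_iQ_{ij}^2=1\quad\text{for every }j,\qquad\sum_i\phi_i\ge\frac{pN^2}{64}.\tag{6}$$

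*Proof:* *Step 1.* By Brouwer's theorem, the map
$$\phi_j\longmapsto Q_{jj}^{-2}\max\Big\{0,\;1-\sum_{i\ne j}\phi_iQ_{ij}^2\Big\}$$
has a fixed point in $\prod_j[0,Q_{jj}^{-2}]$. For this $\phi$ put $U_j=\sum_i\phi_iQ_{ij}^2$. Then $U_j\ge1$ for all $j$, with equality when $\phi_j>0$.

Suppose that $\phi_j=0$. For $i\ne j$, the identity $Q(I+\theta L)=I$ gives
$$Q_{ij}=\sum_k\eta_kQ_{ik},\qquad\eta_k=\frac{\theta a_{kj}}{1+\theta d_j}.$$
Balance gives $\sum_k\eta_k<1$. By the Cauchy inequality,
$$U_j\le\sum_k\eta_kU_k<\max_kU_k.$$
So the maximum of $U$ is attained where $\phi$ is positive. It follows that $U_j=1$ for all $j$.

*Step 2.* Let $X=\sum_i\phi_i\ell_i\ell_i'$, where primes refer to $Z'$. By (5) and Step 1,
$$EX^2=\frac1{N^2}\sum_{i,j}\phi_i\phi_j(Q_{ij}+Q_{ji})^2\le\frac4{N^2}\sum_j\phi_jU_j=\frac4{N^2}\sum_j\phi_j.\tag{7}$$

Let $m_i(s)$ be the conditional expectation of $\ell_i$ given the killed walk up to time $s$. Put
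$$M(s,t)=\sum_i\phi_im_i(s)m_i'(t).$$
If $Z$ is alive and at $j$ at time $s$, then $m_i(s)\ge Q_{ij}$. Every visit lasts a positive time. Therefore, if the traces share a node $j$, there are rational $s,t$ with $M(s,t)\ge U_j=1$.

Take all suprema over rational times. Given $Z'$, the process $s\mapsto\sup_tM(s,t)$ is dominated by the martingale with terminal value $\sup_tM(\infty,t)$. Given $Z$, the process $t\mapsto M(\infty,t)$ is a martingale with terminal value $X$. Two applications of Doob's inequality give
$$p\le E\sup_{s,t}M^2(s,t)\le4E\sup_tM^2(\infty,t)\le16EX^2.$$
Together with (7), this proves (6). □

**Remark 1:** Step 1 is a form of the known fact that entrywise squaring preserves inverse $M$-matrices and potentials [16], [17]. Step 2 is Cairoli's two-parameter maximal inequality, used in the spirit of the capacity estimates for intersections of Markov processes in [18], [19]. What matters below is that the identity in (6) holds at every node, so that each link is charged exactly once.

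For each node $i$ define
$$R_i=\theta^2\sum_{j,k}Q_{ij}^2a_{jk}^2.$$

**Lemma 3.2:** For every $i$, $\max\{B,R_i\}\ge\rho_i/128$.

*Proof:* Let $g$ be the $i$th column of $L_H^+$. Then $\mathbf 1^\top g=0$ and $g_i=g^\top L_Hg=\rho_i$. Since $(L_Hg)_j=-1/N<0$ for $j\ne i$, the maximum of $g$ is $g_i$. The sum of $(g_j-g_k)^2$ over ordered adjacent pairs is $2\rho_i$. Let $D=\{j:g_j<\rho_i/2\}$.

*Case 1: $|D|>N/2$.* By (4), $\sum_{j\in D}Q_{ij}\ge\frac12-\frac3{2\theta}\ge\frac14$. Since $I-Q=\theta QL$,
$$\frac{\rho_i}8\le g_i-(Qg)_i=\theta\sum_{j,k}Q_{ij}a_{jk}(g_j-g_k)\le\sqrt{2\rho_iR_i}.$$
Hence $R_i\ge\rho_i/128$.

*Case 2: $|D|\le N/2$.* For $S\subseteq D$, feasibility gives $e^{-L}\mathbf 1_S\le|S|/N+1/4\le3/4$ at every node. Since $e^{-sL}$ does not increase the 1-norm,
$$\frac{|S|}4\le\|\mathbf 1_S-e^{-L}\mathbf 1_S\|_1\le\|L\mathbf 1_S\|_1\le\sum_{j,k}a_{jk}|\mathbf 1_S(j)-\mathbf 1_S(k)|.$$
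Put $f_j=\max\{0,\rho_i/2-g_j\}$, and integrate this inequality over the sets $S=\{f>r\}$, $r>0$. We obtain
$$\frac{N\rho_i}2\le\sum_jf_j\le4\sum_{j,k}a_{jk}|g_j-g_k|\le4N\sqrt{2B\rho_i}.$$
Hence $B\ge\rho_i/128$. □

The next lemma follows the random rounding argument of [15]. Twice subdivided graphs are used for the same purpose in [20].

**Lemma 3.3:** Suppose that $H$ has no $K_h$ minor. Let $q=3h(h-1)/2$ and $\theta=12q$. Then $p>1/(4q^2)$.

*Proof:* Call an ordered pair $(j,i)$ *good* if $Q_{ij}\ge1/(2N)$. By (4), the fraction of pairs that are not good is at most $6/\theta=1/(2q)$.

Replace each edge of $K_h$ by a path of three edges, and orient the resulting $q$ edges arbitrarily. Send the vertices of this graph to independent uniform nodes of $H$. Given these images, draw independently for each edge a trace of $Z$, conditioned to start at the image of its tail and to be killed at the image of its head.

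On the event that its endpoints form a good pair, the law of such a trace is at most twice the law of the trace of $Z$. Two vertex-disjoint edges receive independent endpoints and traces. So the probability that both are good and their traces intersect is at most $4p$.

Suppose that $p\le1/(4q^2)$. Then
$$q\cdot\frac1{2q}+4p\binom q2<1,$$
so there is an outcome in which vertex-disjoint edges always have disjoint traces.

For each original vertex $\alpha$ of $K_h$, let $V_\alpha$ be the union of the traces of the edges at $\alpha$. These sets are connected and pairwise disjoint. The trace of the middle edge between $\alpha$ and $\beta$ meets both $V_\alpha$ and $V_\beta$. It meets no other $V_\gamma$ and no other middle trace. Choose within it a shortest path from $V_\alpha$ to $V_\beta$. These sets and paths form a $K_h$ minor, a contradiction. □

*Proof of Theorem 3.1:* Take $q$ and $\theta$ as in Lemma 3.3. If $B\ge\rho(H)/128$, we are done. Otherwise Lemma 3.2 gives $R_i\ge\rho(H)/128$ for every $i$. By (6),
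$$\theta^2N^2B=\theta^2\sum_{j,k}a_{jk}^2\sum_i\phi_iQ_{ij}^2=\sum_i\phi_iR_i\ge\frac{pN^2}{64}\cdot\frac{\rho(H)}{128}.$$
Lemma 3.3 and $q\le3h^2/2$ now give
$$B\ge\frac{\rho(H)}{2^{13}\cdot576\,q^4}\ge2^{-25}h^{-8}\rho(H).$$
The last assertion of the theorem follows from Lemma 2.1. □

**Remark 2:** The quantity $\sigma^2\rho_i/T$ is the error of a simple fusion center at $i$. Take the minimum energy flow $\vartheta$ toward $i$, which is acyclic. Let each node repeatedly send downstream a weighted mean of its initial state, with weight $1/N$, and of its incoming messages, with weights $\vartheta_e$. Let node $i$ average its own weighted mean over time. The noise on link $e$ enters with total weight $\vartheta_e$, so the mean square error after $T$ steps is $(1+o(1))\sigma^2\rho_i/T$.

On the grid, Theorem 3.1 gives the exact order.

**Theorem 3.2:** $\mathcal C_{\rm f}(H_n)\asymp\ln N$, where $N=n^2$.

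*Proof:* In (1) take $f_j=\ln(1+\|j-i\|_\infty)$. Then $f_i=0$ and $f^\top L_Hf\le C\ln N$. At least half of the nodes satisfy $\|j-i\|_\infty\ge n/4$, so the mean of $f$ is at least $c\ln N$. Thus $\rho(H_n)\ge c\ln N$, and Theorem 3.1 gives the lower bound.

The upper bound is proved in Appendix B, using a circulation that is funneled through one corner of the grid. □

## IV. Time-Varying Topology Case

Lemma 3.1 uses time invariance in an essential way: two walks that visit a node at different times continue from it with the same law. Under switching they need not, and we now show that the logarithm disappears.

The building block is a continuous-time version of the chain of Diaconis, Holmes and Neal [11]. Label the nodes of a $2\times n$ ladder by the integers modulo $2n$ along its boundary cycle, so that the rungs join $z$ and $-1-z$. The *ladder topology* puts weight $n$ on each entry $a_{z,z+1}$ and adds weight $1$ to each entry $a_{z,-1-z}$. It is balanced.

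**Lemma 4.1:** For the ladder topology and $s\ge1$, all entries of $e^{-sL}$ are at least $c/n$.

*Proof:* It suffices to treat $s=1$. Row $z$ of $e^{-L}$ is the law at time $1$ of a walk from $z$ that makes cycle jumps at rate $n$ and rung jumps at rate $1$.

Condition on exactly one rung jump and $k$ cycle jumps. The number $r$ of cycle jumps before the rung jump is uniform on $\{0,\dots,k\}$, and the final position is $k-1-z-2r$. If $k\ge n$, each of the $n$ positions with the parity of $k-1-z$ has probability at least $1/(2n)$.

Exactly one rung jump occurs with probability $e^{-1}$. The probability that a Poisson variable of mean $n$ is at least $n$ and has a prescribed parity is positive and tends to $1/4$. It is therefore bounded below uniformly in $n$. □

**Theorem 4.1:** $\mathcal C_{\rm v}(H_n)\asymp1$ and $\mathcal C_{\rm u}(H_n)\asymp N$.

*Proof:* *Step 1: upper bound for class v.* In a first phase, run the ladder topology for unit time on the pairs of rows $(0,1),(2,3),\dots$. In a second phase, use the pairs $(1,2),(3,4),\dots$. Unpaired rows stay idle. Each phase has cost at most $(n+1)^2/N\le4$.

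Every row is paired in at least one phase. By Lemma 4.1, the product of the two transition matrices has entries at least $c/n$ between any two nodes of the same row. Follow with the two corresponding phases for columns. The product of all four matrices has every entry at least $c/N$. Lemma 2.2 gives $\mathcal C_{\rm v}(H_n)\le C$.

*Step 2: upper bound for class u.* Put weight $n^2$ on both directions of every edge. The cost is at most $4N$, and the transition matrix is $P\otimes P$, where $P$ is the corresponding matrix for a path.

The weighted path Laplacian has nonzero eigenvalues $2n^2(1-\cos(\pi k/n))\ge4k^2$ for $1\le k<n$. The entries of its unit eigenvectors are bounded by $\sqrt{2/n}$. Hence
$$|nP_{xy}-1|\le2\sum_{k\ge1}e^{-4k^2}<0.04,$$
and the schedule is feasible.

*Step 3: lower bounds.* Take a feasible schedule of cost $B$. Let $v$ be the horizontal coordinate minus its mean, and let $b=\|v\|_\infty=(n-1)/2$. Put $f(s)=\Psi(s)v$. Feasibility gives $\|f(1)\|_\infty\le b/2$. At least $N/4$ nodes have $|v_i|\ge3b/4$, so
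$$\|f(1)-v\|_1\ge Nb/16,\qquad\|f(1)-v\|_2^2\ge Nb^2/64.\tag{8}$$

Let $W(s)$ be the total weight on horizontal links. There are at most $2N$ such links, so
$$\int_0^1W(s)\,ds\le N\sqrt{2NB}.$$
We have $\frac d{ds}(f-v)=-L(f-v)-Lv$, and the propagators are doubly stochastic. Therefore
$$\|f(1)-v\|_1\le\int_0^1\|L(s)v\|_1\,ds\le N\sqrt{2NB}.$$
With (8), this gives $B\ge c$.

If the schedule is undirected, then
$$\frac d{ds}\|f-v\|_2^2=-2f^\top Lf+2v^\top Lf\le\tfrac12v^\top Lv=\tfrac14W(s).$$
With (8), this gives $b^2/16\le\sqrt{2NB}$, and so $B\ge cN$. □

**Corollary 4.1:** For every $n\ge3$ there is $T_0(n)$ such that, for $T\ge T_0(n)$,
$$e_{\rm u}(H_n,T)\asymp\frac{\sigma^2N}T,\qquad e_{\rm f}(H_n,T)\asymp\frac{\sigma^2\ln N}T,\qquad e_{\rm v}(H_n,T)\asymp\frac{\sigma^2}T.$$
The upper bounds are attained by designs that satisfy the hypotheses of Theorem 2.1, and hence also reach consensus almost surely.

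*Proof:* Combine Theorems 3.2 and 4.1 with Lemma 2.1 and the construction in its proof. □

**Remark 3:** The $O(1/N)$ error in [4, Remark 7] is obtained with a given gain, so the convergence time is allowed to grow with $N$. At a common large deadline, enlarging the grid does not improve the order of the static error in any of the three classes. Only switching among digraphs keeps it from growing.

The cause of the logarithm is the impossibility of crossing two routes without joining them. A second layer of nodes removes it just as switching does.

**Theorem 4.2:** Let $n$ be even, and let $H$ consist of two copies of $H_n$ with corresponding nodes joined, so that $N=2n^2$. Then $\rho(H)\ge c\ln N$, but $\mathcal C_{\rm f}(H)\le C$.

*Proof:* For the first claim, use the test function of Theorem 3.2 on both layers.

For the second, cover one layer by row ladders and the other by column ladders. Put weight $1$ in both directions between corresponding nodes. This topology has bounded cost.

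The walk with jump rates $a_{ij}$ changes layer at the times of a Poisson process of rate $1$. Consider the event that it makes no change in $[0,1]$, one in $[1,2]$, none in $[2,3]$, and zero or one in $[3,4]$, as needed to end in a prescribed layer. This event has probability at least $c$.

Given the times of the changes, the position in the grid evolves by the two families of ladders in succession, each for at least unit time. Any further evolution is doubly stochastic. By Lemma 4.1, every entry of $e^{-4L}$ is at least $c/N$. Apply Lemma 2.2 to the constant schedule $4A$. □

## V. Examples

The first two examples show that Theorem 3.1 is also sharp at other scales. The third shows that it is not sharp on every planar network.

*Example 1 (star):* For a star with $N\ge3$ nodes, $\rho=(N-1)/N^2$. Put weight $2$ on both directions of every edge. The nonzero eigenvalues of $L$ are $2$ and $2N$, and both spectral projections have $\infty$-norm at most $2$. Thus $\|e^{-L}-J\|_\infty\le2e^{-2}+2e^{-6}<1/2$. The cost is $8\rho$, so $\mathcal C_{\rm f}\asymp\rho\asymp1/N$.

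*Example 2 (ladder):* For the $2\times n$ ladder, take $f$ in (1) to be the horizontal distance from $i$. This gives $\rho\ge cN$. The ladder topology has cost at most $CN$. By Lemmas 4.1 and 2.2 and Theorem 3.1, $\mathcal C_{\rm f}\asymp\rho\asymp N$.

*Example 3 (path):* On a path, $\rho\le N$, and every balanced topology is undirected. Step 3 of the proof of Theorem 4.1, with $b=(N-1)/2$, gives $\mathcal C_{\rm f}\ge\mathcal C_{\rm v}\ge cN^3$.

## VI. Conclusion

We have studied the least static error of protocol (2) under a large deadline on the expected states, for independent link noises of equal variance. On networks that exclude a given minor, a fixed topology cannot improve on linear aggregation at the best fusion center by more than a constant factor. On the square grid this bound is attained, while switching among balanced digraphs improves on it by a factor of order $\ln N$.

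The constants have not been optimized. Short deadlines and the fluctuations of individual states at finite times have not been treated. It also remains open to describe the planar networks for which $\mathcal C_{\rm f}(H)$ has the order of $\rho(H)$.

## Appendix A: The Proof of Lemma 2.1

Write $\mathcal C=\mathcal C_\star(H)$. It is finite because $H$ is connected. It is positive because a schedule of small cost has $\Psi$ close to $I$, and $\|I-J\|_\infty\ge1$.

*Step 1: lower bound.* Let $T\ge3N^3\mathcal C$. Take a design that meets the deadline, and put $\varepsilon=\operatorname{Var}(x^*)/\sigma^2$. If $\varepsilon>1/(10N^3)$, then $\varepsilon\ge\mathcal C/(4T)$ already.

Otherwise let $b_t=a(t)\|L(t)\|_\infty\le2\sqrt N\,a(t)\|A(t)\|_F$. By (3),
$$\sum_tb_t^2\le4N^3\varepsilon\le0.4.$$
In particular, each $I-a(t)L(t)$ is stochastic. Taylor's formula with integral remainder gives
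$$\|e^{-a(t)L(t)}-I+a(t)L(t)\|_\infty\le b_t^2/2.$$

Consider the schedule equal to $Ta(t)A(t)$ on $[t/T,(t+1)/T)$. Its cost is at most $T\varepsilon$. For class f, replace it by its time average, which preserves $\Psi$ and does not increase the cost.

Telescoping gives $\|\Psi-\Phi\|_\infty\le0.2$. Hence
$$\|\Psi^2-J\|_\infty=\|(\Psi-J)^2\|_\infty\le0.49.$$
Running the schedule twice is therefore feasible, so $\mathcal C\le4T\varepsilon$.

*Step 2: upper bound.* Take a feasible schedule of cost at most $1.01\,\mathcal C$ and run it twice. This gives a schedule $\widetilde A$ of cost at most $4.04\,\mathcal C$ with $\|\Psi-J\|_\infty\le1/4$.

Set $A(t)=\widetilde A(t/T)$ for $t<T$, and extend with period $T$. Take $a(t)=1/\max\{T,t+1\}$. As $T\to\infty$, the Euler product $\Phi$ tends to $\Psi$, so $\|\Phi-J\|_\infty\le1/2$ for large $T$.

The union of the topologies over a period is then strongly connected. Otherwise, being balanced, it would have an isolated set $S$ with $1\le|S|\le N/2$, and $\Phi\mathbf 1_S=\mathbf 1_S$ would violate the last inequality. Thus Theorem 2.1 applies. By (3),
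$$\operatorname{Var}(x^*)\le\frac{\sigma^2}T\big(4.04\,\mathcal C+o(1)\big)\Big(1+\sum_{k\ge1}k^{-2}\Big)\le\frac{11\sigma^2\mathcal C}T$$
for large $T$. □

## Appendix B: The Upper Bound in Theorem 3.2

*Step 1: a circulation on a coarse grid.* Let $m=\lceil n/2\rceil$. For integers $0\le\alpha,\beta\le m$, put $\psi(\alpha,\beta)=0$ if $\alpha\beta=0$. Otherwise put
$$\psi(\alpha,\beta)=\min\Big\{\frac\beta{\alpha-1},\ \frac\alpha\beta,\ 1-\frac{\max\{\alpha,\beta\}}m\Big\},$$
where $\beta/0=\infty$. On $\{0,\dots,m-1\}^2$ define the net flows
$$\begin{aligned}(x,y)\to(x+1,y):&\quad\psi(x+1,y+1)-\psi(x+1,y),\\ (x,y)\to(x,y+1):&\quad\psi(x,y+1)-\psi(x+1,y+1).\end{aligned}$$
The four flows at a node telescope, and $\psi$ vanishes on the boundary of its domain. So this is a circulation. Orient each edge along its flow, and discard edges with zero flow. There are four kinds of nodes.

I) If $x>y$, the relevant values of $\psi$ are nondecreasing in $\beta$ and nonincreasing in $\alpha$. Flow leaves only to the right and upward. The outflow is
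$$\min\Big\{\frac{y+1}{x-1},1-\frac xm\Big\}-\min\Big\{\frac yx,1-\frac{x+1}m\Big\}.$$

II) If $x<y$, the monotonicities are reversed. Flow leaves only to the left and downward. The outflow is
$$\min\Big\{\frac{x+1}y,1-\frac ym\Big\}-\min\Big\{\frac x{y+1},1-\frac{y+1}m\Big\}.$$

III) If $x=y\ge1$, then $\psi(x+1,x)=\psi(x+1,x+1)=1-(x+1)/m$. Flow leaves only to the left. The outflow is
$$1-\frac xm-\min\Big\{\frac x{x+1},1-\frac{x+1}m\Big\}.$$

IV) At $o=(0,0)$, a flow of $1-1/m$ leaves to the right.

Comparing corresponding terms, and using $0\le\psi\le1$, we get in all cases
$$\frac1m\le\text{outflow at }(x,y)\le\frac6{1+\max\{x,y\}}.\tag{B.1}$$
Hence the squared edge flows sum to at most $C\ln N$.

A directed path increases $x+y$ while $x>y$. Once it enters $\{x\le y\}$, it stays there and decreases $x+y$ until it reaches $o$. So every directed path, if continued, reaches $o$ within $4m$ steps.

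*Step 2: the topology.* Place the coarse node $(x,y)$ at $(2x,2y)$ in $H_n$. Replace each coarse edge with flow $\vartheta$ by the corresponding two edges $i\to j$ of $H_n$, each with $a_{ij}=N\vartheta$. Call these edges *fast*. Then add weight $1$ to both directions of every edge of $H_n$. The resulting $A$ is balanced, and its cost is at most $C\ln N$.

Let $Y$ be the walk that jumps from $i$ to $j$ at rate $a_{ij}$, so that $P_i(Y_s=j)=(e^{-sL})_{ij}$. Realize the added unit weights by an independent Poisson clock of rate $4$. At each ring, the walk steps in a uniformly random direction, unless that step would leave the grid.

Call a node a *junction*, a *midpoint* or a *rest node* according as it has zero, one or two odd coordinates. Rest nodes have no fast edges, and all their neighbors are midpoints. Every midpoint is adjacent to a junction and to a rest node. By (B.1), every junction has total fast rate $\lambda\ge N/m\ge4$.

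*Step 3: hitting estimates.* Each of the following events has probability at least $c$.

(a) *From any node, $Y$ reaches a junction within time $1$.* A rest node is left at rate at least $2$. From a midpoint, the rate to junctions is at least $1$, and the rate to other nodes is at most $2$.

(b) *From a junction, $Y$ reaches $o$ within time $24$.* Ignore the clock at first. A junction has at most two outgoing fast edges, with rates $\lambda_e$. The mean time to the next junction is
$$\frac1\lambda+\sum_e\frac{\lambda_e}\lambda\cdot\frac1{\lambda_e}\le\frac{3m}N.$$
By Step 1, the mean time to $o$ is at most $12m^2/N\le12$. So $o$ is reached within time $24$ with probability at least $1/2$. Independently, the clock stays silent for that long with probability $e^{-96}$.

(c) *From a junction, $Y$ reaches a rest node within time $1$.* Consider one passage from a junction to the next. The clock first rings at the junction with probability $4/(\lambda+4)$. Since $\lambda_e\le\lambda$, it first rings at the midpoint with probability at least
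$$\frac\lambda{\lambda+4}\cdot\frac4{\lambda+4}\ge\frac12\cdot\frac4{\lambda+4}.$$
Summing over passages, the first ring occurs at a midpoint with probability at least $1/3$. It therefore leads to a rest node with probability at least $1/12$. This happens by time $1$ with probability at least $1/12-e^{-4}>0$.

*Step 4: a common lower bound for the rows.* Let $\zeta$ be the time of the first visit to $o$ after the first visit to a rest node. Applying (a), (c), (a) and (b) in turn gives $P_i(\zeta\le27)\ge c$ for every $i$.

Let $\xi$ be the time from the first arrival at a rest node to the next ring. It is exponential with rate $4$. The walk does not move during this time, so $\xi$ is independent of $\zeta-\xi$. Hence the law of $\zeta$ has density at least $4e^{-112}P_i(\zeta\le27)\ge c$ on $[27,28]$.

By the strong Markov property,
$$(e^{-28L})_{ij}\ge c\int_0^1P_o(Y_s=j)\,ds\qquad\text{for all }i,j.$$
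The right side does not depend on $i$, and its sum over $j$ is $c$. Lemma 2.2, applied to the constant schedule $28A$, gives $\mathcal C_{\rm f}(H_n)\le C\ln N$. □
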